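# Optimal Communication Graphs for Distributed Multi-Agent Reinforcement Learning Based on Local Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed reinforcement learning with graph-induced local value functions (LVFs), each LVF is estimated by a consensus among the agents that it involves. Making all these processes fast is difficult because: (i) the groups overlap and must share links; (ii) each group may use only links between its own members. We determine how many links are needed. Consider $N$ agents, groups of size at most $n_0$, and coupling graphs of minor density at most $\beta$. The worst-case number of links needed for every group to halve its consensus error in each step is

$$\Theta\big(Nb\log(2\min\{n_0/b,\,N/b^2\})\big),\qquad b=\min\{\beta,n_0,\sqrt N\}.$$

This is $\Theta(N\log n_0)$ for planar couplings and $\Theta(N^{3/2})$ in general. For bounded-degree couplings, we also determine the trade-off between links and consensus time up to logarithmic factors. With $O(N)$ links, local consensus can be of order $\sqrt N$ slower than global consensus. This slowdown comes from the averaging iteration: one added link per agent allows every LVF to be summed exactly in $O(\log N)$ rounds.

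## I. Introduction

Cooperative multi-agent reinforcement learning (MARL) requires each agent to evaluate rewards received by others. A common solution is a consensus over the whole network [2]. Jing, Bai, George, Chakrabortty and Sharma [1] showed that an agent needs only the rewards of a group of agents, determined by the state, observation and reward graphs. They replaced the global consensus by one local consensus per group, with the expectation that smaller groups agree faster. In this paper, we ask how many communication links make all the local consensus processes fast at once. Two difficulties arise.

The first is the overlap between groups. For a single group, optimal weights [6] and sparse expander topologies [7] are well understood. There can, however, be $N$ groups of size up to $n_0$. A separate expander for each costs $O(Nn_0)$ links, which can be quadratic. We know of no better general bound.

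The second is that a group can use only its induced subgraph, and induced subgraphs of an expander need not even be connected. The condition in [1] guarantees connectivity but not speed. Other work on local dependence [3]–[5] studies which information an agent needs, without optimizing the links. Sparse graphs in which prescribed sets are connected are known as topic-connected overlays [8] and supports [10]. Near-linear graphs with robust connectivity have been constructed for disks [11]. These results do not give a spectral gap in every group.

We make the following contributions.

(i). We show that the overlaps between groups are controlled by the minors of the coupling graphs (Lemma 1). This adapts the Voronoi argument for undirected balls [10], [12], [13] to directed couplings, reward edges and clusters.

(ii). We determine the number of links for constant consensus time, up to an absolute constant, in all three parameters $N,n_0,\beta$ (Theorem 1). Our links come from private random rankings, a rule used experimentally in publish/subscribe systems [9]. The link bound, the spectral guarantee and the matching lower bound are new to our knowledge. The counting uses the method of Clarkson and Shor [14].

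(iii). We determine the number of rounds for exact evaluation of all LVFs with $O(BN)$ links, for $B\ge\log N$ and bounded-degree couplings (Theorem 2). The design uses Cohen's random labels on reachability sets [15]. Directed shortcuts cannot achieve this, since near-linearly many can leave a polynomial diameter [16]. Our links are used in both directions inside a group.

(iv). We obtain the trade-off between links and consensus time for bounded-degree couplings, up to logarithmic factors (Theorem 3).

Section II formulates the problem, and Section III studies the overlaps. Sections IV–VI present the three theorems, and Section VII concludes. Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

**Notation:** $\mathcal V=\{1,\dots,N\}$ with $N\ge3$. A *link* is an undirected edge of the communication graph $\mathcal G_C=(\mathcal V,\mathcal E_C)$. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. A *minor* is a simple graph obtained by deletions and edge contractions. Constants in $O,\Omega,\Theta$ are absolute, unless a degree or an excluded minor is said to be bounded or fixed.

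## II. Local Value Functions and Local Consensus

The MARL problem of [1] has directed state, observation and reward graphs, with edge sets $\mathcal E_S,\mathcal E_O,\mathcal E_R$. An edge $(i,j)$ means that agent $i$ enters the dynamics, observation or reward of agent $j$, respectively. The agents maximize $J=\sum_jJ_j$, where $J_j$ is the expected discounted reward of agent $j$. Put $\mathcal E_{SO}=\mathcal E_S\cup\mathcal E_O$. We use the following objects.

- $G$ is the simple undirected graph underlying $\mathcal E_{SO}\cup\mathcal E_R$. Its degrees are at most $\Delta\ge1$.
- An *influence walk* is a directed walk, possibly of length zero, whose edges lie in $\mathcal E_{SO}$, except that the last may lie in $\mathcal E_R$. The least length of such a walk from $i$ to $j$ is $D(i,j)$.
- $\mathcal I_i^L=\{j:D(i,j)<\infty\}$, and the LVF of agent $i$ is $\hat J_i=\sum_{j\in\mathcal I_i^L}J_j$. It can replace $J$ in the policy gradient of agent $i$ [1, Lemma 2]. The *learning graph* joins $i$ to all of $\mathcal I_i^L$.
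- The *clusters* $\mathcal V_1,\dots,\mathcal V_n$ partition $\mathcal V$ and induce strongly connected subgraphs of $(\mathcal V,\mathcal E_{SO})$. For a truncation index $\kappa$, the *group* of cluster $l$ is $\mathcal I_l=\{j:\min_{i\in\mathcal V_l}D(i,j)\le\kappa\}$. All groups have at most $n_0$ members.

Maximal clusters and $\kappa=N$ give the LVFs, with $\mathcal I_l=\mathcal I_i^L$ for $i\in\mathcal V_l$. Other choices give truncated LVFs (TLVFs). In [1], the truncation distance may use reward edges at any position, and the two versions agree when $\mathcal E_R\subseteq\mathcal E_{SO}$. Note that

$$(v,v')\in\mathcal E_{SO}\ \Longrightarrow\ \mathcal I_{v'}^L\subseteq\mathcal I_v^L.\tag{1}$$

A *consensus matrix* for $S\subseteq\mathcal V$ is a nonnegative doubly stochastic $C\in\mathbb R^{S\times S}$ with $C_{xy}=0$ whenever $x\ne y$ are not linked. In every learning episode, each group multiplies its vector of observed returns $T_c$ times by such a matrix. Each step contracts the error by the factor $\rho(C)=\|C-\mathbf 1\mathbf 1^\top/|S|\|$. We define the *consensus time* of $\mathcal G_C$ as

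$$\tau=\max_l\ \min_{C}\ \frac1{1-\rho(C)},$$

where $C$ ranges over the consensus matrices for $\mathcal I_l$. Relative accuracy $\zeta$ is then reached with $T_c=\lceil\tau\ln(1/\zeta)\rceil$. Our goal is to make both $|\mathcal E_C|$ and $\tau$ small.

**Example 1.** Consider a chain of warehouses $1\to2\to\dots\to N$, so that $\mathcal I_i^L=\{i,\dots,N\}$. The learning graph has $\binom N2$ links. The choice $\mathcal G_C=G$ has $N-1$ links but is slow. Indeed, $f_x=x-(N+1)/2$ satisfies $\|f\|^2=N(N^2-1)/12$ and

$$f^\top(I-C)f=\tfrac12\sum_{x,y}C_{xy}(f_x-f_y)^2\le N/2,$$

so $\tau\ge(N^2-1)/6$.

## III. Coupling Graphs and Overlaps Between Groups

Let $\beta\ge1$ bound the *minor density* of $G$, meaning that every minor with $k$ vertices has at most $\beta k$ edges. One can take $\beta=3$ for planar graphs, $\beta=O(t\sqrt{\log t})$ for graphs without a $K_t$ minor [17], and $\beta=N$ always.

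For $Z\subseteq\mathcal V$, the *Delaunay graph* $\mathrm{Del}(Z)$ has vertex set $Z$. It joins distinct $x,y$ whenever $\mathcal I_l\cap Z=\{x,y\}$ for some $l$.

**Lemma 1.** For LVFs and TLVFs, and for every $Z\subseteq\mathcal V$, the graph $\mathrm{Del}(Z)$ is a minor of $G$. It has at most $\min\{\beta|Z|,N\}$ edges.

The groups may be large and overlap heavily, but they isolate few pairs in any sample of agents. Our results are expressed through

$$b=\min\{\beta,n_0,\sqrt N\},\qquad \Phi=b\log_2\Big(2\min\Big\{\frac{n_0}{b},\frac N{b^2}\Big\}\Big).$$

Note that $b\le\Phi\le b\log_2(2N)$.

## IV. Communication Graphs for Fast Local Consensus

### A. Link and Weight Design

Each agent ranks the agents at random and reuses its rankings in all groups. Within one group, the resulting choices are independent, which gives expansion. Across groups, they often coincide, which saves links. The design does not need to know $\beta$.

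**Algorithm 1: Communication Graph Design**

**Input:** The groups and a set $U\subseteq\mathcal V$. We take $U=\mathcal V$ except in Section VI.

**Output:** Links on $U$, and a symmetric consensus matrix $C^l$ for every nonempty $S_l=\mathcal I_l\cap U$.

1. Each $x\in U$ draws 128 independent uniform orderings of $U$. They form 8 batches, each with 8 *left* and 8 *right* orderings. For every $S_l\ni x$ and every ordering, $x$ *chooses* the first member of $S_l$ and links to it, unless that member is $x$.
2. For each $l$ and batch $t$, form a bipartite graph on two copies of $S_l$. Join the left copy of each $x$ to the right copies of its left choices, and symmetrically for its right choices.
3. Shuffle the right side uniformly, run a fixed perfect matching algorithm, and undo the shuffle. Let $P_t$ be the resulting permutation matrix. Set $C^l=\frac1{16}\sum_{t=1}^8(P_t+P_t^\top)$.
4. If some matching does not exist, or $\rho(C^l)\ge1/2$, *repair* $S_l$: add $O(|S_l|)$ links that carry a symmetric consensus matrix with $\rho<1/2$, and use that matrix.

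### B. Complexity Analysis

The next two lemmas bound the cost of Steps 4 and 1.

**Lemma 2.** A repair is always possible. A set of size $k$ needs one with probability $O(1/k)$. Hence Step 4 adds $O(N)$ links in expectation.

**Lemma 3.** The expected number of links added in Step 1 is

$$O\Big(\min\Big\{|U|\beta\log N,\ |U|\sqrt N,\ \sum_l|S_l|\Big\}\Big).\tag{2}$$

For $U=\mathcal V$, it is $O(N\Phi)$.

**Theorem 1.**

(i). For any coupling graphs, with LVFs or TLVFs, Algorithm 1 uses $O(N\Phi)$ links in expectation and gives $\rho(C^l)<1/2$ for all $l$.

(ii). Let $N\ge12$, $\beta\ge3$ and $8\le n_0\le N$. There is a state graph on $N$ agents, with $\mathcal E_O=\mathcal E_R=\varnothing$, degrees at most 4, minor density at most $\beta$ and LVF groups of size at most $n_0$, for which every communication graph with $\tau<\infty$ satisfies

$$|\mathcal E_C|=\Omega(N+N\Phi/\tau).$$

For $\beta=3$, this state graph is planar.

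**Corollary 1.** The worst-case number of links needed for $\tau\le2$ is $\Theta(N\log n_0)$ for planar couplings, and $\Theta(N\min\{n_0,\sqrt N\})$ for arbitrary couplings. The bound $O(N\log n_0)$ holds whenever $G$ excludes a fixed minor.

**Remark 1** (Effect on Learning). In [1, Theorem 1], the communication graph enters the bounds only through a condition $T_c\ge\log_{\rho_0}\zeta$. Here $\rho_0=\max_l\rho(C^l)$, and $1/\zeta$ is polynomial in $n_0$, the policy dimension and the inverse accuracy. With Algorithm 1, $T_c=\lceil\log_2(1/\zeta)\rceil$ suffices. If every link inside a group must have positive weight, as in [1], a small admixture of Metropolis weights preserves $\rho<1/2$.

**Remark 2** (Local Versus Global Consensus). Global consensus attains $\rho<1/2$ with $O(N)$ links. Now take $\beta=N$ and $n_0=\lceil\sqrt N\rceil$ in Theorem 1 (ii). Every group is a vanishing fraction of the network, yet every design with $O(N)$ links has $\tau=\Omega(\sqrt N)$. Under a common link budget, smaller groups can therefore be polynomially slower.

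## V. Exact Evaluation of Local Value Functions

We now keep the rule that only the members of a group relay its data, but allow any protocol. Define the *radius* $\Gamma$ of $\mathcal G_C$ as the largest distance from an agent $i$ to an agent $j\in\mathcal I_i^L$, measured in the subgraph induced by $\mathcal I_i^L$.

Exact evaluation of all LVFs needs at least $\Gamma$ rounds. It can be done in $2\Gamma$ rounds, by summing up a breadth-first tree of each group and sending the total back.

**Theorem 2.** Let $B\ge1$ be an integer.

(i). For any coupling graphs, one can add to $G$ at most $B$ links from each agent $v$ to members of $\mathcal I_v^L$, so that

$$\Gamma\le3\lceil\log_{B+1}(16N^3)\rceil.$$

(ii). For every sufficiently large $N$, there is a state graph with degrees at most 4, and $\mathcal E_O=\mathcal E_R=\varnothing$, for which every communication graph with at most $BN$ links has

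$$\Gamma=\Omega\Big(\frac{\log N}{\log(B\log N)}\Big).$$

For bounded-degree couplings and $\log N\le B\le N$, the optimal number of rounds with $O(BN)$ links is thus $\Theta(\log N/\log B)$. The case $B=1$ shows that the barrier in Remark 2 disappears once doubly stochastic averaging is given up.

## VI. Local Consensus Under a Link Budget

We return to local consensus, now with fewer than $N\Phi$ links. We apply Algorithm 1 only to a random set of hubs. The other agents reach the hubs through the following graph.

**Lemma 4.** For LVFs, one can add at most $N$ links to $G$ so that all degrees are at most $\Delta+6$ and $\Gamma=O(\log^2N)$.

**Theorem 3.** For LVFs and every $T\ge2$, there is a communication graph with $\tau\le T$ and

$$|\mathcal E_C|=O\Big(\Delta N+\frac{\Delta^2\,bN\log^4N}{T}\Big).$$

**Remark 3** (Optimality Analysis). By Theorem 1 (ii), the worst-case number of links for bounded $\Delta\ge4$ is $N+bN/T$, up to a factor $O(\log^4N)$. The table compares the designs for bounded-degree couplings.

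| Design | Links | Consensus time |
|---|---|---|
| The coupling graph $G$ | $O(N)$ | $\Omega(N^2)$ in Example 1 |
| One expander per group | $O(Nn_0)$ | $\le2$ |
| Theorem 1, planar | $O(N\log n_0)$ | $\le2$ |
| Theorem 1, general | $O(N^{3/2})$ | $\le2$ |
| Theorem 3, planar | $O(N)$ | $O(\log^4N)$ |
| Theorem 3, general | $O(N)$ | $O(\sqrt N\log^4N)$ |

## VII. Conclusions

We have determined the number of links that fast local consensus requires in LVF-based MARL. Small coupling degrees do not keep this number near-linear, but small minor density does. For planar couplings, the average number of links per agent is logarithmic in the group size and independent of the network size.

The bounds are worst-case and asymptotic, and the constants have not been optimized. They count links without regard to physical length or to the number of groups sharing a link. Theorem 3 leaves a polylogarithmic gap, and Theorem 2 leaves a factor $\log\log N$ for constant $B$.

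## VIII. Appendix A: Proofs of Lemmas and Theorems

*Proof of Lemma 1.* Call $v$ *assigned* if $D(v,z)\le\kappa$ for some $z\in Z$. In that case, let $\nu(v)$ be the minimizer of $D(v,\cdot)$ on $Z$ with the least index. The cells $X_x=\nu^{-1}(x)$ are disjoint, and $x\in X_x$. For an influence walk $v_0,\dots,v_t$ and $a<t$, the first $a$ edges lie in $\mathcal E_{SO}$. Therefore

$$D(v_0,z)\le a+D(v_a,z)\ \text{ for all }z,\qquad D(v_a,v_t)\le t-a.\tag{3}$$

We first show that each cell is connected in $G$. Take a shortest influence walk from $v_0\in X_x$ to $v_t=x$. For $a<t$ and $z\in Z$, (3) gives

$$D(v_a,z)\ge D(v_0,z)-a\ge t-a\ge D(v_a,x).$$

Equality throughout forces $D(v_0,z)=t$, and then $z\ge x$. Thus $v_a\in X_x$.

Next, let $\mathcal I_l\cap Z=\{x,y\}$. Take influence walks of length at most $\kappa$ from $\mathcal V_l$ to $x$ and to $y$. By (3), each nonfinal vertex $v_a$ of these walks is assigned and satisfies $D(v_0,\nu(v_a))\le\kappa$. Hence $\nu(v_a)\in\{x,y\}$. The same conclusion holds for every assigned vertex of $\mathcal V_l$.

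The cluster and the two walks form a connected subgraph of $G$. It contains a path from $X_x$ to $X_y$ whose interior consists of unassigned vertices of $\mathcal V_l$. Different edges of $\mathrm{Del}(Z)$ come from different clusters, so these interiors are disjoint. Contracting the cells and shortening the paths gives the minor. Finally, there are at most $n\le N$ edges. ∎

*Proof of Lemma 2.* We use Friedman's theorem [18, Theorem 1.1] for degree 16. It states that, for eight independent uniform $k\times k$ permutation matrices and fixed $\varepsilon>0$, all eigenvalues of $\sum_t(P_t+P_t^\top)$ on $\mathbf 1^\perp$ have modulus at most $2\sqrt{15}+\varepsilon$, except with probability $O_\varepsilon(k^{-2})$. We take $\varepsilon=0.1$, so that $2\sqrt{15}+\varepsilon<8$. This supplies a repair with at most $8k$ links for large $k$. For bounded $k$, we use a clique with uniform weights.

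Fix $S_l$ with $|S_l|=k$. The choices made in it are independent and uniform on $S_l$. We bound the probability of a missing matching as in Walkup [19].

If there is no perfect matching, Hall's theorem gives nonempty sets on opposite sides, of total size $k+1$, with no edge between them. Let the smaller have size $j+1$. All its choices lie in a set of size $j$, so $1\le j\le k/2$. We have $\binom k{j+1}\le k\binom kj$ and $\binom kj\le(ek/j)^j\le(k/j)^{3j}$. The probability is therefore at most

$$2\sum_{1\le j\le k/2}\binom k{j+1}\binom kj\Big(\frac jk\Big)^{8(j+1)}\le2k\sum_{1\le j\le k/2}\Big(\frac jk\Big)^{2j+2}\le\frac2k\sum_{j\ge1}j^24^{-j}\le\frac2k.$$

The law of the bipartite graph is invariant under permutations of its right side. The shuffled graph is therefore independent of the shuffle. Given that a matching exists, undoing the shuffle makes it uniform. The batches are independent, so Friedman's theorem applies. A repair is needed with probability $O(1/k)$ and costs $O(1)$ links per group in expectation. ∎

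*Proof of Lemma 3.* Let $y_1,y_2,\dots$ be a uniform ordering of $U$, and let $x\in U$ be independent and uniform. Let $p_r$ be the probability that $y_r\ne x$ and $y_r$ is the first member of some $S_l\ni x$. The expected number of links is at most $128|U|\sum_rp_r$.

On this event, $Z=\{y_1,\dots,y_r,x\}$ has $r+1$ elements, and $\{y_r,x\}$ is an edge of $\mathrm{Del}(Z)$. Given any $Z$ of this size, the pair $\{y_r,x\}$ is uniform among its pairs. Lemma 1 yields

$$p_r\le\min\Big\{1,\ \frac{2\beta}r,\ \frac{2N}{r(r+1)}\Big\}.\tag{4}$$

Hence $\sum_rp_r\le2\beta(1+\ln N)$. Splitting the sum at $\sqrt N$ gives $\sum_rp_r\le3\sqrt N$. Step 1 also adds at most $128\sum_l|S_l|$ links. This proves (2), and it proves the bound $O(N\Phi)$ when $b=\sqrt N$ or $b=n_0$.

It remains to treat $U=\mathcal V$ and $b=\beta<\min\{n_0,\sqrt N\}$. Let $Q$ be the number of pairs contained in a common group. As in [12, Lemma 3], put each agent into $Z$ independently with probability $1/n_0$. Each of the $Q$ pairs becomes an edge of $\mathrm{Del}(Z)$ with probability at least

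$$n_0^{-2}(1-1/n_0)^{n_0-2}\ge1/(en_0^2).$$

Since $\mathbb E|Z|=N/n_0$, Lemma 1 gives $Q\le e\beta n_0N$. Consequently,

$$p_r\le2Q/N^2\le2e\beta n_0/N.\tag{5}$$

Put $r_1=\max\{\beta,N/n_0\}$ and $r_2=N/\beta\ge r_1$. By (4) and (5), the ranges $r\le r_1$, $r_1<r\le r_2$ and $r>r_2$ contribute at most $2e\beta$, $2\beta(1+\ln(r_2/r_1))$ and $2\beta$, respectively. Since $r_2/r_1=\min\{n_0/\beta,N/\beta^2\}$, we obtain $\sum_rp_r=O(\Phi)$. ∎

*Proof of Theorem 1 (i).* Matched agents are equal or linked, so each $C^l$ is a consensus matrix. Step 4 ensures $\rho(C^l)<1/2$. Lemmas 2 and 3 bound the number of links. ∎

*Proof of Theorem 2 (i).* Give the agents independent uniform labels in $(0,1)$. Link each $v$ to the $B$ members of $\mathcal I_v^L$ with the smallest labels, or to all members if there are fewer.

For each $i$ and $j\in\mathcal I_i^L$, fix in advance a path $i=v_t\to\dots\to v_0$ in $\mathcal E_{SO}$, with $v_0=j$ or $(v_0,j)\in\mathcal E_R$. By (1), the sets $A_a=\mathcal I_{v_a}^L$ increase with $a$ and lie in $\mathcal I_i^L$.

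Divide the indices into phases, starting from $a_0=0$. Let $y_q$ be the member of $A_{a_q}$ with the smallest label, and let $Y_q$ be that label. Phase $q+1$ starts at the first index $a_{q+1}$ for which $A_{a_{q+1}}$ contains at least $B$ labels below $Y_q$. Set $Y_q=0$ if phase $q$ does not exist.

Every $v_a$ in phase $q$ is equal or linked to $y_q$. Hence

$$j,\ v_0,\ y_0,\ v_{a_1-1},\ v_{a_1},\ y_1,\ \dots,\ v_t\tag{6}$$

is a walk inside $\mathcal I_i^L$ with at most three links per phase.

The event $a_q=a$ depends only on the labels in $A_a$. Condition on this event and on those labels. List the remaining labels of $A_t$ in a fixed order of entry, and extend the list by independent uniform variables. The first $B$ entries below $Y_q$ are independent and uniform on $(0,Y_q)$. If phase $q+1$ exists, they all belong to $A_{a_{q+1}}$. In either case, $Y_{q+1}$ is at most their minimum, whose mean is $Y_q/(B+1)$. It follows that $\mathbb EY_q\le(B+1)^{-q}$.

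Take $q=\lceil\log_{B+1}(16N^3)\rceil$. By Markov's inequality and a union bound, $Y_q<1/(4N)$ for all pairs $(i,j)$ with probability at least $3/4$. With probability at least $3/4$, no label is below $1/(4N)$. When both events hold, phase $q$ exists for no pair, so $\Gamma\le3q$. ∎

*Proof of Lemma 4.* Fix labels for which the preceding proof succeeds with $B=1$. Let $m(v)$ be the member of $\mathcal I_v^L$ with the smallest label. We replace every link $\{v,m(v)\}$ by a path of length $O(\log N)$ inside $\mathcal I_v^L$. Then (6) gives $\Gamma=O(\log^2N)$.

If $m(v)=y\ne v$, let the parent of $v$ be the second vertex $v'$ of a shortest influence walk from $v$ to $y$. Either $v'=y$, or (1) gives $m(v')=y$ with $D(v',y)<D(v,y)$. This defines a subtree of $G$ on $m^{-1}(y)\cup\{y\}$, rooted at $y$. All ancestors of $v$ in this tree lie in $\mathcal I_v^L$. Each agent belongs to at most two trees, and is a nonroot vertex in at most one.

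We shorten these trees by weighted heavy paths, following [20]. Split each tree into paths by continuing from every vertex to a child with the largest subtree. Let $w(v)$ be the size of the subtree of $v$, less the size of that child's subtree. The total weight $W$ of a path is the size of the subtree of its top vertex.

Process each path recursively as a segment, listed from the top. Let $R$ be the segment without its first vertex. If $R\ne\varnothing$, choose $z\in R$ such that the parts of $R$ before and after $z$ each have at most half the weight of $R$. Cut $R$ just before $z$. Link the first vertices of the resulting one or two segments to the first vertex of the current segment, and recurse.

In each tree, a vertex gains at most one upward and two downward links, and the root gains no upward link. This gives the stated bounds on links and degrees.

The weight of $R$ at least halves at each level. Thus $v$ reaches the top of its path through at most $1+\log_2(W/w(v))$ upward links. The parent of that top vertex has weight greater than $W$, so the logarithms telescope along the route to the root. The route meets at most $1+\log_2N$ paths, because the subtree size at least doubles at each change of path. It therefore has length $O(\log N)$, and it visits only ancestors of $v$. ∎

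*Proof of Theorem 3.* Start with the graph of Lemma 4, of radius $\Gamma=O(\log^2N)$. Put $\Delta'=\Delta+6$. Fix an integer $s\ge1$, and let $\ell=\lceil24s\ln N\rceil$. Each group has a spanning tree of depth at most $\Gamma$ and degrees at most $\Delta'$.

Split each tree with at least $\ell$ vertices into connected pieces as follows. Repeatedly detach the subtree of a deepest vertex whose remaining subtree has at least $\ell$ vertices. Merge any remainder with the last piece. All pieces have between $\ell$ and $(\Delta'+1)\ell$ vertices, and there are at most $N^2$ pieces in total.

Make each agent a hub independently with probability $1/s$, and let $U$ be the set of hubs. By Chernoff's bound, a piece $P$ has fewer than $|P|/(2s)$ hubs with probability at most $e^{-\ell/(8s)}\le N^{-3}$. By Markov's inequality, each of the bounds

$$|U|\le4N/s,\qquad\sum_l|\mathcal I_l\cap U|\le4Nn_0/s$$

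fails with probability at most $1/4$. Since $1/N+1/2<1$, we can fix $U$ for which none of these failures occurs. By (2) and Lemma 2, some run of Algorithm 1 on $U$ adds $O(N+bN\log N/s)$ links.

Consider a group with at least $\ell$ members. Map each member $x$ to a hub $\phi(x)$ in its piece, using each hub at most $2s$ times. Let $C'$ be the matrix of Algorithm 1 on the hubs of the group, extended by the identity. Let $\Lambda$ be the Laplacian of the spanning tree, and put

$$C=I-\frac14(I-C')-\frac1{4\Delta'}\Lambda.$$

This is a symmetric consensus matrix with diagonal entries at least $1/2$, so it is positive semidefinite.

Take $f\perp\mathbf 1$, and let $\bar f$ be its mean over the hubs of the group. The tree path from $x$ to $\phi(x)$ stays in one piece and has at most $2\Gamma$ edges. By the Cauchy–Schwarz inequality and $\rho<1/2$ on the hubs,

$$\begin{aligned}\|f\|^2&\le\sum_x(f_x-\bar f)^2\le2\sum_x(f_x-f_{\phi(x)})^2+2\sum_x(f_{\phi(x)}-\bar f)^2\\&\le4\Gamma(\Delta'+1)\ell\,f^\top\Lambda f+8s\,f^\top(I-C')f\\&\le\max\{16\Gamma\Delta'(\Delta'+1)\ell,\ 32s\}\,f^\top(I-C)f.\end{aligned}$$

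For a smaller group, take $C'=I$, let $\phi$ map every member to the root, and let $\bar f$ be the value at the root. The same bound holds.

Thus $\tau\le c_1\Delta^2s\log^3N$ for an absolute constant $c_1$. If $T\ge c_1\Delta^2\log^3N$, choose $s=\lfloor T/(c_1\Delta^2\log^3N)\rfloor$. Otherwise, Theorem 1 (i) already gives the claim. ∎

## IX. Appendix B: Worst-Case Coupling Graphs

*Proof of Theorem 1 (ii).* We begin with a cut inequality. Let $S=X\sqcup Y$ be a group, let $C$ be its best consensus matrix, and let $e(X,Y)$ count the links between $X$ and $Y$. With $f=\mathbf 1_X-(|X|/|S|)\mathbf 1$,

$$e(X,Y)\ge\sum_{x\in X,\,y\in Y}C_{xy}=f^\top(I-C)f\ge\frac{\|f\|^2}\tau=\frac{|X||Y|}{\tau|S|}\ge\frac{\min\{|X|,|Y|\}}{2\tau}.\tag{7}$$

We construct many groups whose cuts cannot share links.

*Parameters.* Let $c=\max\{1,\lfloor b/8\rfloor\}$. Since $b\ge3$, we have $b/16\le c\le b/3$. Let $h$ be the largest integer with $3c^22^h\le N$ and $c2^{h+1}\le n_0$. The hypotheses give $h\ge2$. Maximality gives $2^h>\frac34\min\{n_0/b,N/b^2\}$. Therefore

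$$\Phi\le b(h+2)\le64c(h-1).\tag{8}$$

*Construction.* Take a complete binary tree of height $h$. For each node $z$ and color $a\in\{1,\dots,c\}$, create a directed path of agents

$$v(z,a,1)\to\dots\to v(z,a,c).$$

If $z$ has left child $z'$ and right child $z''$, add:

- edges from $v(z,a,c)$ to $v(z',a,1)$ and $v(z'',a,1)$, for each $a$;
- an agent $w(z,a,a')$ with edges to $v(z',a,a')$ and $v(z'',a',a)$, for each $(a,a')\in\{1,\dots,c\}^2$.

This graph has at most $3c^22^h$ agents, degrees at most 4, and groups of size at most $c2^{h+1}\le n_0$. For $c=1$, its blocks are 4-cycles, so it is planar. Take $\lfloor N/(3c^22^h)\rfloor\ge N/(6c^22^h)$ disjoint copies, and add isolated agents to reach $N$.

*Minor density.* We give a tree decomposition with bags of size at most $3c$. For each internal node $z$, start with the bag of all $v(z,a,c)$, $v(z',a,1)$ and $v(z'',a,1)$.

Continue with a path of bags that keep one pointer on each of the $2c$ paths of $z'$ and $z''$. Go through the pairs $(a,a')$ in lexicographic order. Advance the two relevant pointers, one edge at a time, to the out-neighbors of $w(z,a,a')$, and then include this agent for one bag. Pointers never move backward, and these bags have at most $2c+1$ elements.

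All pointers end at position $c$, so the first bags of $z'$ and $z''$ can be attached to the last bag. The paths of the root are pendant and need only bags of size 2. Hence the treewidth is below $3c$. The same holds for every minor, so the minor density is at most $3c\le\beta$.

*Counting links.* Let $z$ have height $t\ge2$. The group of $w=w(z,a,a')$ is $\{w\}\cup A\cup A'$. Here $A$ consists of agents of color $a$ in the subtree of $z'$, and $A'$ consists of agents of color $a'$ in the subtree of $z''$. Both have size at least $c(2^t-2)\ge c2^{t-1}$. By (7), at least $c2^{t-2}/\tau$ links join $\{w\}\cup A$ to $A'$.

Each such link determines $w$. Either $w$ is an endpoint, or $z$ is the lowest common ancestor of the endpoints' nodes and $a,a'$ are their colors. One copy therefore contains at least

$$\sum_{t=2}^h2^{h-t}c^2\cdot\frac{c2^{t-2}}\tau=\frac{(h-1)c^32^{h-2}}\tau$$

links. Summing over the copies and using (8) gives

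$$|\mathcal E_C|\ge\frac{Nc(h-1)}{24\tau}\ge\frac{N\Phi}{1536\,\tau}.$$

Finally, the copies contain $\Omega(N)$ agents. Each lies in a group of size at least two and so needs a link. ∎

*Proof of Theorem 2 (ii).* By Erdős and Sachs [21], for every $g\ge3$ there is a 4-regular graph of girth at least $g$ with at most $3^g$ vertices. Let $h$ be maximal with $(h+1)3^{4h+1}\le N$, so that $h=\Theta(\log N)$. Taking disjoint copies, we obtain a 4-regular graph $F$ of girth greater than $4h$ with $M$ vertices, where $N/2\le M(h+1)\le N$. Orient $F$ along Euler tours, so that all in-degrees and out-degrees are 2.

The agents are the pairs $(v,t)$ with $v\in F$ and $0\le t\le h$, together with isolated agents. The state edges are $(v,t)\to(v',t+1)$ for $v\to v'$. A cycle of $G$ projects to a closed nonbacktracking walk in $F$, so $G$ has girth greater than $4h$. In particular, the group of each agent in layer 0 is a complete binary tree of height $h$.

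Consider a link with both ends in such a tree. Its *owner* is the lowest common ancestor of its ends. The owner does not depend on the tree, because the ends are joined by only one path of length at most $2h$ in $G$. Call an agent *heavy* if it owns more than $4B(h+1)$ links. There are at most $M/2$ heavy agents.

A random directed path from a uniform agent of layer 0 is uniform in every layer. It meets a heavy agent with probability at most $1/2$. Hence some agent $i$ of layer 0 has at least $2^{h-1}$ leaves whose paths from $i$ avoid all heavy agents.

In the communication graph induced by $\mathcal I_i^L$, identify the subtree of each topmost heavy agent to one node. At least $2^{h-1}$ nodes remain, and distances do not increase. Every link leaving a node is owned by a nonheavy agent on the tree path from $i$ to that node. All degrees are therefore at most $4B(h+1)^2$, and

$$\big(1+4B(h+1)^2\big)^\Gamma\ge2^{h-1}.$$

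Taking logarithms proves the claim. ∎
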